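# A Lossless Immersion for State Estimation in Linear Systems with Quadratic Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system with quadratic outputs can be immersed into a state-affine system and then estimated by a Kalman filter. The known immersions fail for some inputs that make the original system observable. We show that this loss is avoidable if the extended output matrix is allowed to depend on the measurement. Every such system has an explicit finite-dimensional extension that determines all states, or almost all states, for exactly the inputs for which the original system does. For bounded inputs, uniform observability with constants that are polynomial in the state also passes to an extension of sufficiently high degree. A Kalman-type observer then estimates the original state globally, at any prescribed exponential rate. Under an eigenvector test, fewer than $4^n$ states suffice and the whole extended state is observable. Exponential size cannot be avoided in this class of immersions, and the result is false for cubic outputs.

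## 1. Introduction

Whether the state of a nonlinear system can be recovered from its output depends on the input. A particular observer design usually needs more from the input than this, because it uses only part of the structure of the system. It is therefore natural to ask whether a design method works for every input that makes the system observable.

We study this question for the immersion method, in which the system is embedded in a state-affine system and a Kalman-type observer is applied; see Fliess and Kupka (1983), Besançon et al. (1996) and Besançon (2007). The method gives global convergence without the inversion of a nonlinear map. It was applied to range measurements by Batista et al. (2011) and Hamel and Samson (2017). Theodosis et al. (2020) extended it to linear systems with one quadratic output whose free response is polynomial in time, and gave sufficient persistence of excitation (PE) conditions. Berkane et al. (2023) treated arbitrary linear dynamics and several quadratic outputs.

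In the last two works the output is a linear function of the extended state. Such an immersion succeeds only if the state is an affine function of the output signal. Observability does not imply this. For instance, it fails for a vehicle with a single range sensor and constant vertical acceleration (Section 6).

This paper closes the gap for all linear time-invariant systems with quadratic outputs. We take the monomials of degree at most $D$ as states, and multiply the output equation by monomials to obtain further linear measurements. For a system of order $n$, the results are as follows.

- For $D\ge(n+3)2^n$ and any input, the extension determines every state if and only if the input distinguishes every state. The same holds with "almost every" in place of "every" (Theorem 4).
- For bounded inputs, the two systems are also equivalent for uniform observability of the original state, with constants polynomial in the state. The degree needed is linear in $n$ and in the exponent of that polynomial (Theorem 5). This gives a global exponential observer (Theorem 7).
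- Under an eigenvector test, $D=n+2$ suffices and the whole extended state is observable (Theorem 6).
- Immersions whose dynamics do not involve the output, and whose measurement equation is affine in it, need dimension $2^{n-1}$ for some systems that pass this test. For a cubic output no dimension need suffice (Proposition 3).

Several ingredients are known. Multiplying equations by monomials goes back to Macaulay (1916); see also Lazard (1983). Polynomial liftings are used for estimation in Teng et al. (2024), together with semidefinite programming, and algebraic observers for polynomial outputs appear in arXiv:2612.43248. Output matrices that depend on the measurement occur in Aguiar and Hespanha (2006). Our use of Skoda's theorem follows Brownawell (1987). The closest general principle is that of Ljung and Glad (1994), who show that global identifiability in the differential-algebraic sense is equivalent to a linear regression. Their statement is generic and uses derivatives of the signals.

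The obstacle to applying these tools is that linear algebra detects complex solutions of the output equations, while observability excludes only real ones. The main observation here is that, for quadratic outputs, excluding all real ambiguities also excludes the complex ones, with quantitative bounds.

## 2. Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm of a real or complex vector, and $\|\cdot\|$ for the $L^2$ norm or the operator norm. Transposition never includes conjugation. For a multi-index $\alpha$, $x^\alpha$ is the corresponding monomial, of degree $|\alpha|$. The real polynomials of degree at most $D$ in $n$ variables form the space $\mathcal P_D$. The Moore–Penrose left inverse of an injective matrix $L$ is $L^+$. The letter $c$ denotes a positive constant that may change from line to line.

We use the following facts from Bochnak et al. (1998). The dimension of a semialgebraic set is not increased by a polynomial map. It is preserved by an injective polynomial map and by Zariski closure. A positive continuous semialgebraic function on $\mathbb R^n$ is bounded below by $c(1+|x|)^{-k}$ for some $k$.

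### 2.2 Division of polynomials

All polynomials below have $n$ variables.

**Theorem 1** (Macaulay, 1916). *Let $f_1,\dots,f_n$ have degree two, and suppose that their quadratic parts have no common zero in $\mathbb C^n\setminus\{0\}$. Then every polynomial is congruent, modulo the ideal $(f_1,\dots,f_n)$, to one of degree at most $n$. Every element of this ideal of degree at most $D$ equals $\sum_i k_if_i$ with $\deg k_i\le D-2$.* ◁

**Theorem 2** (Jelonek, 2005). *Let $f_1,\dots,f_s$, $s\ge n$, have no common zero in $\mathbb C^n$, and let $\deg f_j\le m_j$ with $m_1\ge\dots\ge m_s\ge1$. Then $1=\sum_jk_jf_j$ with $\deg k_j\le2m_1\cdots m_n$.* ◁

**Theorem 3** (Skoda, 1972, Theorem 1 with $\alpha=1+\frac1{2n}$). *Let $f$ and $g=(g_1,\dots,g_r)$, $r>n$, be entire functions on $\mathbb C^n$, and let $\psi$ be plurisubharmonic. If the right-hand side below is finite, then $f=\sum_jk_jg_j$ for entire functions $k=(k_1,\dots,k_r)$ satisfying*

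$$\int_{\mathbb C^n}\frac{|k|^2e^{-\psi}}{|g|^{2n+1}}\le(2n+1)\int_{\mathbb C^n}\frac{|f|^2e^{-\psi}}{|g|^{2n+3}}.\qquad\triangleleft$$

When the given polynomials are real, the multipliers can be made real by taking the real parts of their coefficients. We do so without further mention.

## 3. Problem formulation

The system under study is

$$\dot x=Ax+Bu,\qquad y_j=h_j(x)=\tfrac12x^\top C_jx+d_j^\top x,\quad j=1,\dots,q,\tag{1}$$

where $x\in\mathbb R^n$, the matrices $C_j$ are symmetric, and $u$ is a known piecewise continuous input.

Fix a window $[t,t+\delta]$. Let $\varphi_s(x)$ be the state at time $s$ of the solution that equals $x$ at time $t$. The map $\varphi_s$ is affine. Hence the output signal

$$F_t(x):=\big(s\mapsto h(\varphi_s(x))\big)\in L^2([t,t+\delta],\mathbb R^q)$$

is a quadratic function of $x$ with values in a finite-dimensional space. Omitting the index $t$, we have

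$$F(x+\xi)=F(x)+F'(x)\xi+Q(\xi),\tag{2}$$

where $Q(\xi)$ has the components $\frac12\xi^\top e^{A^\top(s-t)}C_je^{A(s-t)}\xi$. We extend $F$ polynomially to $\mathbb C^n$. For real $a$ and $b$, (2) gives

$$F(a+b)-F(a-b)=2F'(a)b,\tag{3}$$

$$F(a+\mathrm ib)=F(a)-Q(b)+\mathrm iF'(a)b.\tag{4}$$

Thus the same vector $F'(a)b$ measures both the separation of two real states and the imaginary part of the output at a complex state. Its squared norm is $b^\top G(t,x)b$ at $x=a$, where

$$G(t,x):=\int_t^{t+\delta}e^{A^\top(s-t)}h'(\varphi_s(x))^\top h'(\varphi_s(x))e^{A(s-t)}\,ds.$$

**Definition 1.** A state $x$ is *distinguishable* on the window if no other real state has the output $F(x)$. System (1) is *observable* on the window if every state is distinguishable. ◁

The next fact is the classical midpoint argument for quadratic maps; see Wang (1980) and Bass et al. (1982).

**Proposition 1.** *System (1) is observable on the window if and only if $G(t,x)>0$ for all $x\in\mathbb R^n$.*

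*Proof.* Pairs of distinct states are exactly the pairs $a\pm b$ with $b\ne0$. Apply (3). ∎

Our PE condition is the uniform version of this test.

**Assumption 1.** The input is bounded, and there are $\delta,\mu>0$ and an integer $\kappa\ge0$ such that

$$G(t,x)\ge\mu^2(1+|x|)^{-2\kappa}I_n\qquad\text{for all }t\ge0,\ x\in\mathbb R^n.\tag{5}$$

Condition (5) does not refer to any design. Suppose that some estimator, of any kind, recovers $x$ from $F_t(x)+\nu$ with error at most $\mu^{-1}(1+|x|)^\kappa\|\nu\|$. On the data $F_t(x')$ it must return $x'$. Therefore

$$\mu|x'-x|\le(1+|x|)^\kappa\|F_t(x')-F_t(x)\|,$$

and letting $x'\to x$ gives (5).

For a periodic input, Assumption 1 is equivalent to observability on some interval $[0,T]$. Indeed, the least eigenvalue of $G$ on that interval is then a positive continuous semialgebraic function of $x$. Moreover, every window of length $T$ plus one period contains a copy of $[0,T]$ shifted by whole periods.

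## 4. State augmentation

Fix $D\ge2$ and define

$$z:=(x^\alpha)_{1\le|\alpha|\le D}\in\mathbb R^N,\qquad N=\binom{n+D}{n}-1.$$

We list the monomials of degree one first, so that $x=Ez$ with $E=[\,I_n\ \ 0\,]$. Differentiation along (1) does not raise the degree of a monomial. In addition, every solution satisfies

$$h_j(x)=y_j,\qquad x^\alpha h_j(x)-y_jx^\alpha=0\quad(1\le|\alpha|\le D-2).$$

Once $y$ is measured, these equations are linear in $z$. We obtain the extended system

$$\dot z=\mathcal A(u)z+\mathcal Bu,\qquad\mathcal Y=\mathcal C(y)z,\tag{6}$$

where $\mathcal Y=(y,0)$. The matrices $\mathcal A$ and $\mathcal C$ are affine in their arguments, and $E\mathcal A(u)=AE$. No derivative of $u$ or $y$ appears.

Let $\Phi$ be the transition matrix of $\mathcal A(u(\cdot))$. For any signal $y\in L^2$ on the window, the observability Gramian of (6) is

$$W(t,y):=\int_t^{t+\delta}\Phi(s,t)^\top\mathcal C(y(s))^\top\mathcal C(y(s))\Phi(s,t)\,ds.$$

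**Definition 2.** The extended system *determines* the state $x$ on the window if $W(t,F_t(x))e=0$ implies $Ee=0$. ◁

Equivalently, every solution of the linear equations (6) with $y=F_t(x)$ has $Ez(t)=x$. The state is then obtained by linear least squares.

To compute $W$, identify $e\in\mathbb R^N$ with the linear functional $\ell_e$ on $\mathcal P_D$ given by $\ell_e(1)=0$ and $\ell_e(x^\alpha)=e_\alpha$. Differentiation in $s$ shows that $\Phi(s,t)e$ corresponds to the functional $f\mapsto\ell_e(f\circ\varphi_s)$. Hence

$$e^\top W(t,y)e=\sum_{|\alpha|\le D-2}\int_t^{t+\delta}\Big|\ell_e\Big(\varphi_s^\alpha\,\big(h\circ\varphi_s-y(s)\big)\Big)\Big|^2ds.\tag{7}$$

For a real state $x$, put

$$g(\xi):=F_t(x+\xi)-y.$$

This polynomial has $r=\binom{n+2}2>n$ coefficients, each an element of $L^2$. Choose $r$ real orthonormal signals whose span contains them. In these coordinates, $g=(g_1,\dots,g_r)$ is a vector of real polynomials of degree at most two, and norms are preserved.

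**Lemma 1.** *Suppose that $f\in\mathcal P_D$ satisfies*

$$f(x+\xi)=\text{constant}+\sum_jk_j(\xi)g_j(\xi),\qquad k_j\in\mathcal P_{D-2},\tag{8}$$

*and that the vector of all coefficients of the $k_j$ has norm at most $H$. Then*

$$\ell_e(f)^2\le cH^2(1+|x|)^{2(D-2)}\,e^\top W(t,y)e.$$

*The constant depends only on (1), $D$, $\delta$ and a bound for $u$ on the window.*

*Proof.* We have $\xi=e^{-A(s-t)}\big(\varphi_s(x+\xi)-\varphi_s(x)\big)$. So each $\xi^\beta$ with $|\beta|\le D-2$ is a combination of the polynomials $\varphi_s(x+\xi)^\alpha$, $|\alpha|\le D-2$, with coefficients bounded by $c(1+|x|)^{D-2}$. By orthonormality and (7),

$$\sum_{|\beta|\le D-2}\sum_j\ell_e(\xi^\beta g_j)^2\le c(1+|x|)^{2(D-2)}e^\top W(t,y)e.$$

Apply $\ell_e$ to (8), and use $\ell_e(1)=0$ and the Cauchy–Schwarz inequality. ∎

## 5. Observability analysis

### 5.1 Observability on a window

We first show that one degree works for all inputs.

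**Theorem 4.** *Let $D\ge(n+3)2^n$. For every input and every window:*

*(i) the extended system determines every state if and only if every state is distinguishable;*

*(ii) it determines almost every state if and only if almost every state is distinguishable.*

*Proof.* If $x$ and $x'$ have the same output, then the difference of their extended states lies in the kernel of $W(t,F(x))$. So a state that is determined is distinguishable. This proves both "only if" statements.

*Step 1: the exceptional set.* Let $\mathcal X$ be the semialgebraic set of states that are not distinguishable. Let $\mathcal Z$ be the Zariski closure of $F(\mathcal X)$ in the real span of the coefficients of $F$. In case (i), $\mathcal Z$ is empty. In case (ii), $\dim\mathcal Z\le\dim\mathcal X<n$, whereas $\dim F(\mathbb R^n)=n$ because $F$ is injective outside $\mathcal X$. Thus $F^{-1}(\mathcal Z)$ is a proper algebraic set and has measure zero. In both cases it suffices to treat a state $x$ with $F(x)\notin\mathcal Z$.

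*Step 2: complex solutions.* Suppose that $F'(a)b=0$ for real $a$ and $b\ne0$. By (3), $a+\tau b\in\mathcal X$ for every real $\tau\ne0$. Therefore

$$F(a+\tau b)=F(a)+\tau^2Q(b)\in\mathcal Z.$$

A polynomial that vanishes on a half-line vanishes on the whole line, so

$$F(a)+\lambda Q(b)\in\mathcal Z\qquad\text{for all }\lambda\in\mathbb R.\tag{9}$$

The case $\lambda=0$ shows that $L:=F'(x)$ is injective.

Next, suppose that $F(a+\mathrm ib)=F(x)$ with $b\ne0$. By (4), $F'(a)b=0$ and $F(x)=F(a)-Q(b)$. This contradicts (9) with $\lambda=-1$. There is no second real solution either, since $x\notin\mathcal X$. Hence $g(\xi)=F(x+\xi)-F(x)$ vanishes in $\mathbb C^n$ only at $\xi=0$.

*Step 3: division.* Write $L^+g(\xi)=T(\xi)\xi$, where the matrix $T$ is affine in $\xi$ and $T(0)=I_n$. The polynomials $\det T,g_1,\dots,g_r$ have no common zero. Theorem 2, with degree bounds $n+1,2,\dots,2$, gives

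$$1=k_0\det T+\sum_jk_jg_j,\qquad\deg k_j\le(n+1)2^n\quad(0\le j\le r).$$

Multiplying by $\xi$, we get

$$\xi=k_0\,\operatorname{adj}(T)\,L^+g+\xi\sum_jk_jg_j.\tag{10}$$

The multipliers of the $g_j$ have degree at most $(n+1)2^n+n\le D-2$. Lemma 1, applied to each coordinate function, shows that $x$ is determined. ∎

The equivalence does not hold state by state. For $\dot x=0$ and $y=(x_2-x_1^2,\ x_1+x_1x_2)$, the origin is distinguishable. However, the complex point $(\mathrm i,-1)$ has the same output. The imaginary part of its extended state lies in the kernel of $W$ for every $D$.

### 5.2 Uniform observability

The coefficients in (10) need not be bounded uniformly over the windows. The next lemma supplies such bounds. It also covers signals $y$ that are not exact outputs.

**Lemma 2.** *Let Assumption 1 hold, and let*

$$D\ge(\kappa+1)(2n+3)+2.\tag{11}$$

*There are $c,K>0$ such that, for all $t\ge0$, all $y\in L^2$ and every real minimizer $x$ of $\|F_t(\cdot)-y\|$,*

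$$W(t,y)\ge c\,(1+|x|+\|y\|)^{-2K}E^\top E.$$

*Proof.* Put $R=1+|x|+\|y\|$. The constants below do not depend on $t$, $x$, $y$ or $\xi$. Since $u$ is bounded, so are the coefficients of $F_t$, and

$$|g(\xi)|\le cR^2(1+|\xi|^2).\tag{12}$$

*Step 1: a lower bound on $\mathbb C^n$.* Let $\xi=a+\mathrm ib$ and $\sigma=\mu R^{-\kappa}(1+|\xi|)^{-\kappa}$. By (4),

$$g(\xi)=g(a)-Q(b)+\mathrm iF'(x+a)b.$$

The imaginary part and (5) give $\sigma|b|\le|g(\xi)|$.

The choice of $x$ implies $|g(0)|\le|g(a)|$. Using (5), (3) and then the real part, we find

$$\sigma|a|\le|F'(x+a/2)a|=|g(a)-g(0)|\le2|g(a)|\le2|g(\xi)|+c|b|^2.$$

Now $|b|^2\le|\xi||g(\xi)|/\sigma$ and $\sigma\le\mu$. Therefore $|\xi|\le c\sigma^{-2}(1+|\xi|)|g(\xi)|$, that is,

$$|g(\xi)|\ge cR^{-2\kappa}\,|\xi|\,(1+|\xi|)^{-(2\kappa+1)}.\tag{13}$$

*Step 2: division of quadratic monomials.* Apply Theorem 3 with $f=\xi_i\xi_j$ and

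$$\psi=m\log(1+|\xi|^2),\qquad2m=(2\kappa+1)(2n+3)+2.$$

By (13), the integrand on the right-hand side is at most

$$cR^{2\kappa(2n+3)}\,|\xi|^{1-2n}(1+|\xi|)^{-2}.$$

This function is integrable on $\mathbb C^n=\mathbb R^{2n}$. So $\xi_i\xi_j=\sum_lk_lg_l$ with $k$ entire, and (12) gives

$$\int_{\mathbb C^n}\frac{|k|^2}{(1+|\xi|^2)^{m+2n+1}}\le cR^{2\kappa(2n+3)+4n+2}.\tag{14}$$

For this radial weight, distinct monomials are orthogonal on every ball centred at the origin. The left-hand side of (14) is therefore the sum of the squared Taylor coefficients of $k$, each multiplied by the squared norm of its monomial. The norm of $\xi^\beta$ is finite only if

$$|\beta|<m+n+1=(\kappa+1)(2n+3)+\tfrac12.$$

Hence $k$ is a polynomial of degree at most $D-2$. Its coefficients are bounded by a constant times a fixed power of $R$.

*Step 3: division of the coordinates.* With $L=F'(x)$, equation (2) gives

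$$\xi=L^+\big(g(\xi)-g(0)-Q(\xi)\big),\qquad\|L^+\|\le R^\kappa/\mu.$$

Substitute the expressions of Step 2 for the monomials of $Q$. Each coordinate function then has a representation (8) in which $H$ is at most a constant times a fixed power of $R$. Lemma 1 completes the proof. ∎

**Theorem 5.** *Let $u$ be bounded. If Assumption 1 and (11) hold, then there are $c>0$ and an integer $K\ge0$ such that*

$$W(t,F_t(x))\ge c\,(1+|x|)^{-2K}E^\top E\qquad\text{for all }t\ge0,\ x\in\mathbb R^n.\tag{15}$$

*Conversely, if (15) holds for some $D\ge2$, then Assumption 1 holds with $\kappa=K+D-2$.*

*Proof.* For the first statement, apply Lemma 2 with $y=F_t(x)$ and use $\|y\|\le c(1+|x|)^2$.

For the converse, let $b\in\mathbb R^n$ and choose $e$ so that $\ell_e(f)=f'(x)b$. Then $Ee=b$. Since $h\circ\varphi_s-y(s)$ vanishes at $x$, formula (7) gives

$$e^\top W(t,F_t(x))e\le c(1+|x|)^{2(D-2)}\,b^\top G(t,x)b.\tag{16}$$

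Combine (16) with (15). ∎

Inequality (15) concerns the original state only, and some added states may remain unobservable. The following test excludes this.

**Assumption 2.** No complex eigenvector $v$ of $A$ satisfies $v^\top C_jv=0$ for all $j$.

Assumption 2 holds for generic $(A,C_1)$. It also holds when the output is the square of an observable linear output.

**Theorem 6.** *Let Assumption 2 hold and take $D=n+2$, so that $N<4^n$. Then Theorem 4 holds for this $D$, with "determines $x$" strengthened to $W(t,F_t(x))>0$. If $u$ is bounded, the following are equivalent:*

*(a) for every $R$, the matrices $G(t,x)$ with $t\ge0$ and $|x|\le R$ are uniformly positive definite;*

*(b) for every $R$, the same is true of the matrices $W(t,F_t(x))$.*

*Proof.* We first show that $Q$ has no nonzero complex zero. If $Q(\xi)=0$ with $\xi\ne0$, then by analyticity all the forms $C_j$ vanish at $e^{As}\xi$ for every complex $s$. Let $s$ tend to infinity along a ray on which the numbers $\operatorname{Re}(\lambda s)$ are distinct for distinct eigenvalues $\lambda$. For suitable $\lambda$ and $k$, the vector $s^{-k}e^{-\lambda s}e^{As}\xi$ converges to an eigenvector. This contradicts Assumption 2. Thus $\|Q(\xi)\|\ge c|\xi|^2$ on $\mathbb C^n$, independently of $t$.

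Call a real quadratic map $g$ *regular* if its only complex zero is $0$, $g'(0)$ is injective, and its quadratic part has no nonzero complex zero. We claim that, for regular $g$, the linear map

$$(\mathcal P_n)^r\longrightarrow\{f\in\mathcal P_{n+2}:f(0)=0\},\qquad k\longmapsto\sum_jk_jg_j\tag{17}$$

is onto.

By (10), each such $f$ equals $\sum_jk_jg_j$ with multipliers of some degree. Take $n$ generic linear combinations $f_1,\dots,f_n$ of the $g_j$. Their quadratic parts have no common nonzero zero. By Theorem 1, each $k_j$ is congruent modulo $(f_1,\dots,f_n)$ to some $\bar k_j\in\mathcal P_n$. The difference $f-\sum_j\bar k_jg_j$ lies in that ideal and has degree at most $n+2$. The second part of Theorem 1 proves the claim.

Step 2 of the proof of Theorem 4 shows that $F(x+\xi)-F(x)$ is regular whenever $F(x)\notin\mathcal Z$. The claim and Lemma 1 then give $W(t,F_t(x))>0$. This proves the first statement.

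Now assume (a). The maps $F_t(x+\xi)-F_t(x)$ with $t\ge0$ and $|x|\le R$, written in orthonormal coordinates, have bounded coefficients. Let $g$ belong to the closure of this family. Then $g(0)=0$, and its quadratic part obeys the lower bound above. By (a) with radius $R+|a|$, the derivative $g'(a)$ is injective for every real $a$. Identities (3) and (4) show that $g$ is regular.

So (17) is onto throughout a compact family, and its right inverses can be chosen uniformly bounded. Lemma 1, applied to every monomial, gives (b). The converse follows from (16) and $|e|\ge|b|$. ∎

Along bounded trajectories, (b) is the usual uniform observability of (6). The standard Kalman theory then applies without change; see Besançon (2007).

### 5.3 The observer

We use the Kalman-type observer with forgetting factor $\theta>0$:

$$\begin{aligned}\dot{\hat z}&=\mathcal A(u)\hat z+\mathcal Bu+M\mathcal C(y)^\top\big(\mathcal Y-\mathcal C(y)\hat z\big),\qquad\hat x=E\hat z,\\ \dot M&=\mathcal A(u)M+M\mathcal A(u)^\top-M\mathcal C(y)^\top\mathcal C(y)M+\theta M,\qquad M(0)>0.\end{aligned}\tag{18}$$

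Assumption 2 is not needed in this subsection.

**Theorem 7.** *Let $u$ be bounded. The solution of (18) exists for all $t\ge0$.*

*(i) Suppose that (15) holds, as it does under Assumption 1 and (11). Then, for all $x(0)$ and $\hat z(0)$,*

$$|\hat x(t)-x(t)|\le c\,(1+|x(t)|)^Ke^{-\theta t/2}\,|\hat z(0)-z(0)|,\qquad t\ge\delta.\tag{19}$$

*The error thus decays at any prescribed exponential rate when $\theta$ is large enough. It decays exponentially for every $\theta>0$ if $A$ has no eigenvalue with positive real part.*

*(ii) Suppose that Assumption 1 and (11) hold, that $\theta>2\sup_t\|\mathcal A(u(t))\|$, and that*

$$|x|\le c\,(1+\|F_t(x)\|)\qquad\text{for all }t,x.\tag{20}$$

*Let the plant be $\dot x=Ax+Bu+w$, $y=h(x)+\nu$, with $x$ and $\nu$ bounded by $R$. Then, for a constant $c_R$ and all $t\ge\delta$,*

$$|\hat x(t)-x(t)|\le c_R\Big(e^{-\theta t/4}|\hat z(0)-z(0)|+\sup_{[0,t]}|\nu|+\sup_{[0,t]}|w|\Big).$$

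*Proof.* The matrix

$$S(t)=e^{-\theta t}\Phi(0,t)^\top M(0)^{-1}\Phi(0,t)+\int_0^te^{-\theta(t-s)}\Phi(s,t)^\top\mathcal C^\top\mathcal C\,\Phi(s,t)\,ds$$

is positive definite, and $M=S^{-1}$ solves the Riccati equation. This gives global existence.

Put $e=\hat z-z$ and $V=e^\top Se$. Keeping only the last window in the integral, we obtain

$$V(t)\ge e^{-\theta\delta}\,\tilde e^\top W(t-\delta,y)\,\tilde e,\qquad\tilde e=\Phi(t-\delta,t)e(t).\tag{21}$$

Since $E\mathcal A=AE$, we have $E\tilde e=e^{-A\delta}(\hat x(t)-x(t))$.

Let $\eta=\mathcal Y-\mathcal C(y)z$, whose components are $x^\alpha\nu_j$, and let $\omega=(\partial z/\partial x)w$. Differentiation gives

$$\dot V=-\theta V-|\mathcal Ce|^2+2\eta^\top\mathcal Ce-2\omega^\top Se.\tag{22}$$

In case (i), $\eta$ and $\omega$ vanish, so $V(t)\le e^{-\theta t}V(0)$. Inequalities (15) and (21) give (19), because $1+|x(t-\delta)|\le c(1+|x(t)|)$. The exponent $K$ does not depend on $\theta$. The state grows at most exponentially, and at most polynomially if $A$ has no eigenvalue with positive real part. This proves the claims about the rate.

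In case (ii), $y$ is bounded, and the choice of $\theta$ makes $S$ bounded. Equation (22) yields

$$\dot V\le-\tfrac\theta2V+|\eta|^2+\tfrac2\theta\omega^\top S\omega\le-\tfrac\theta2V+c_R(|\nu|^2+|w|^2).$$

By (20), the function $\|F_t(\cdot)-y\|$ has a real minimizer $x^*$ on each window. It satisfies $\|F_t(x^*)\|\le2\|y\|+\|F_t(0)\|$, so it is bounded uniformly in $t$. Lemma 2 and (21) give $|\hat x-x|^2\le c_RV$, and the estimate follows. ∎

Condition (20) holds if $\kappa=0$, by (3). It also holds if $Q$ has no nonzero real zero. Note that Theorem 7 concerns $\hat x$ only. It does not assert that $M$ or the other components of $\hat z$ stay bounded.

For periodic inputs, the second part of Theorem 4 also leads to an observer.

**Proposition 2.** *Let $u$ be periodic, let almost every state be distinguishable on some interval $[0,\delta]$, and let $D\ge(n+3)2^n$. There is $\theta_0$ such that, for every $\theta>\theta_0$, almost every $x(0)$ and every $\hat z(0)$,*

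$$|\hat x(t)-x(t)|=O\big(e^{-(\theta-\theta_0)t/2}\big).$$

*Proof.* Enlarge $\delta$ to a multiple of the period, and fix orthonormal coordinates for $F=F_0$. The equations

$$\xi_i=\sum_jk_j(\xi)\big(F_j(x+\xi)-F_j(x)\big),\qquad k_j\in\mathcal P_{D-2},$$

are linear in the coefficients of the $k_j$ and polynomial in $x$. By (10) they are solvable for almost every $x$, hence over the field of rational functions of $x$. Let $\pi\ne0$ be a common denominator of the solutions. Lemma 1 and periodicity give

$$W(l\delta,F_{l\delta}(x))\ge c\,\pi(x)^2(1+|x|)^{-2K}E^\top E,\qquad l=0,1,\dots$$

Let $\Pi$ be the affine map $x(0)\mapsto x(\delta)$. Composition with $\Pi$ is an invertible operator on polynomials of degree at most $m:=\max(1,\deg\pi)$. So the coefficient vector of $\pi\circ\Pi^l$ has norm at least $ce^{-\gamma l}$ for some $\gamma$.

A polynomial of degree at most $m$ with unit coefficient vector is smaller than $\varepsilon$ in modulus only on a part of a fixed ball of measure $O(\varepsilon^{1/m})$ (Brudnyi and Ganzburg, 1973). By the Borel–Cantelli lemma, almost every $x(0)$ therefore satisfies $|\pi(x(l\delta))|\ge ce^{-(\gamma+1)l}$ for all large $l$.

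Argue as in (21), using the last window $[l\delta,(l+1)\delta]$ completed before $t$. For large $t$ we obtain $|\hat x(t)-x(t)|^2\le ce^{\theta_0t}V(t)$, with $\theta_0$ independent of $\theta$ and of $x(0)$. Finally, $V(t)\le e^{-\theta t}V(0)$. ∎

### 5.4 Size of a lossless immersion

Fix an input on $[0,\delta]$ and consider any system

$$\dot z=\mathcal A(t)z+b(t),\qquad\mathcal C(t,y)z=\mathcal Y(t,y),\qquad z\in\mathbb R^N,\tag{23}$$

with $\mathcal C$ and $\mathcal Y$ affine in $y$. Call it a *lossless immersion* if, for some matrix $E$ and every output of the plant, (23) has a solution and all its solutions satisfy $Ez(0)=x(0)$. The components of $z$ need not be polynomials in $x$.

**Proposition 3.** *(i) For every $n$ there is a system (1) with $y=\frac12|x|^2$ that satisfies Assumption 2, is observable for a constant input, and has no lossless immersion with $N<2^{n-1}$ for that input.*

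*(ii) The observable system $\dot x=0$, $y=x+x^3$ has no lossless immersion of any dimension.*

*Proof.* After the dynamics are solved, (23) is a consistent family of linear equations for $z(0)$, with coefficients affine in the signal $y$. Along a one-parameter family of outputs, choose a minor $\Delta$ of maximal size that does not vanish identically. Where $\Delta\ne0$, the corresponding equations imply all the others. Setting the remaining unknowns to zero, Cramer's rule gives

$$\Delta(y)\,x(0)=P(y).\tag{24}$$

Here $\Delta$ and the components of $P$ are polynomials of degree at most $N$ in finitely many values of $y$.

(i) Take $\dot x_i=2^{i-1}(x_i-u)$ and $u\equiv1$. The eigenvectors are the coordinate vectors, so Assumption 2 holds. With $\xi_i=x_i(0)-1$,

$$y=\frac n2+\xi_1e^t+\sum_{i=1}^{n-1}\Big(\xi_{i+1}+\frac{\xi_i^2}2\Big)e^{2^it}+\frac{\xi_n^2}2e^{2^nt}.$$

The coefficients determine $\xi_1,\dots,\xi_n$ in turn, so the system is observable.

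Consider the family $\xi_1=\tau$, $\xi_{i+1}=-\xi_i^2/2$. Along it, $\xi_n$ is a nonzero multiple of $\tau^{2^{n-1}}$, and $y$ is affine in $(\tau,\tau^{2^n})$. Equation (24) becomes the polynomial identity $\xi_n\Delta=P_n-\Delta$ in $\tau$. Modulo $2^n$, the exponents on the right lie in $\{0,\dots,N\}$. Those on the left lie in $2^{n-1}+\{0,\dots,N\}$. If $N<2^{n-1}$, these sets are disjoint, which contradicts $\Delta\not\equiv0$.

(ii) Equation (24) reads $x\Delta(x+x^3)=P(x+x^3)$. The degrees of the two sides differ modulo three. ∎

Under Assumption 2, the worst-case dimension of a lossless immersion therefore lies between $2^{n-1}$ and $4^n$. With several outputs there is also an obstruction that applies to every method. Its proof is in Appendix A; see Fickus et al. (2014) for a related result in phase retrieval.

**Proposition 4.** *Consider systems (1) with $A=0$, $B=0$ and rational coefficients, promised to be observable. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm recovers the state from an exact rational output value with error less than one in every coordinate.*

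## 6. Example

Take the single-range navigation model of Theodosis et al. (2020) in $\mathbb R^3$:

$$\dot x_1=x_2,\qquad\dot x_2=u,\qquad y=\tfrac12|x_1|^2.$$

Let $u(t)=(\cos t,\sin t,1)$. The vertical jerk vanishes, so the PE condition of that paper fails.

On a window, put $\tau=s-t$. Then $x_1(s)=a+b\tau+(-\cos s,-\sin s,\tau^2/2)$, where $(a,b)$ differs from the state at time $t$ by a known bounded vector. The output is

$$y=\tfrac12|a+b\tau|^2+\tfrac12\tau^2(a_3+b_3\tau)-(a_1+b_1\tau)\cos s-(a_2+b_2\tau)\sin s+\tfrac12+\tfrac18\tau^4.$$

The functions $1,\tau,\tau^2,\tau^3,\cos s,\tau\cos s,\sin s,\tau\sin s$ are linearly independent, uniformly in $t$. Thus the output carries exactly the quantities

$$a_1,\quad a_2,\quad b,\quad a_3+|b|^2,\quad a^\top b,\quad|a|^2.\tag{25}$$

These determine the state, and differentiating them shows that Assumption 1 holds with $\kappa=1$.

The altitude $a_3$ is not an affine function of (25). Consequently, no immersion (23) with $\mathcal C$ independent of $y$ is lossless, however many states are added. On the other hand, if stars denote the true values, then

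$$a_3-a_3^*=\big(a_3+|b|^2-a_3^*-|b^*|^2\big)-(b+b^*)^\top(b-b^*).$$

This is a representation (8) with multipliers of degree one and $H\le c(1+|x|)$. By Lemma 1, inequality (15) holds already for $D=3$, that is, for $N=83$. The observer (18) therefore recovers position and velocity exponentially, from every initial condition and for every $\theta>0$.

The gap can also occur for all inputs at once. Consider an integrator with an unknown sensor gain:

$$\dot x_1=u,\qquad\dot x_2=0,\qquad y=x_1x_2.$$

Any input that moves $x_1$ reveals exactly $x_2$ and $x_1(0)x_2$. Almost every state is then distinguishable, but $x_1(0)$ is never an affine function of the output. This case is covered by Theorem 4(ii) and, for periodic inputs, by Proposition 2.

## 7. Conclusion

For linear systems with quadratic outputs, the immersion method needs no excitation beyond observability of the original system, provided the output equation is multiplied by monomials. Uniform observability with polynomial constants is preserved as well, and it yields a global Kalman-type observer. The price is a dimension that is exponential in the worst case, although the example shows that a low degree can suffice. Without the eigenvector test, the worst-case dimension is only shown to lie between $2^{n-1}$ and $2^{O(n^2)}$. Determining it, and treating systems that are only detectable, remain open.

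## Appendix A. Proof of Proposition 4

By Valiant and Vazirani (1986), $\mathrm{NP}=\mathrm{RP}$ if one can find in polynomial time the satisfying assignment of a Boolean circuit that has exactly one.

A NAND gate with inputs $p,p'$ and output $o$ is described by the equation $p+p'=2(1-o)+w$ in $0/1$ variables, where the auxiliary variable $w$ is uniquely determined. After an affine change of variables, the circuit problem becomes that of finding the unique $\chi\in\{\pm1\}^m$ that solves given affine equations $l_k(\chi)=0$.

Take the states $x_i$ and $x_{ij}=x_{ji}$, for $i\ne j$ in $\{1,\dots,m\}$. Up to known additive constants, take the outputs

$$x_i^2-1,\qquad x_{ij}-x_ix_j,\qquad x_ix_{ij}-x_j,\qquad l_k(x),\qquad x_il_k(x).$$

All of them vanish at $x_i=\chi_i$, $x_{ij}=\chi_i\chi_j$. An approximation of this state with error less than one reveals $\chi$. It remains to prove observability.

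By Proposition 1, suppose that $h'(a)b=0$ for real $a$ and $b\ne0$. The first three groups of outputs give

$$a_ib_i=0,\qquad b_{ij}=a_ib_j+a_jb_i,\qquad b_j=a_ib_{ij}+a_{ij}b_i.$$

By the second equation, the set $I=\{i:b_i\ne0\}$ is not empty. By the first, $a_i=0$ for $i\in I$.

For distinct $i,j\in I$ we get $b_j=a_{ij}b_i$ and $b_i=a_{ij}b_j$. So $|b_i|$ has a common value $\beta>0$ on $I$. For $i\in I$ and $j\notin I$ we get $b_{ij}=a_jb_i$ and $b_i=a_jb_{ij}$, so $a_j^2=1$. Hence the two vectors $(a_i\pm b_i/\beta)_{i=1}^m$ are distinct points of $\{\pm1\}^m$.

The fourth group of outputs shows that the linear part of $l_k$ vanishes at $b$. The fifth, with $i\in I$, shows that $l_k(a)=0$. Both points therefore solve all the equations $l_k=0$, which contradicts uniqueness. ∎
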